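\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand\vep{\varepsilon}
\newcommand\mbR{{\mathbb R}}
\newcommand\mbP{{\mathbb P}}
\newcommand\bK{{\bf K}}
\newcommand\bff{{\bf f}}
\newcommand\mcF{{\mathcal F}}
\newcommand\mcG{{\mathcal G}}
\newcommand\mcI{{\mathcal I}}
\newcommand\mcN{{\mathcal N}}
\newcommand\mcP{{\mathcal P}}
\newcommand\mcQ{{\mathcal Q}}
\DeclareMathOperator\E{E}
\DeclareMathOperator\rank{rank}
\DeclareMathOperator\tr{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{asu}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Universal Prediction Rate for Additive Function-on-Function Regression on a Nondegenerate It\^o Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal rates for additive functional regression are usually stated through an eigenvalue exponent that is assumed and not computed. We compute the rate for the standard model of intraday returns. Let the predictor be a fully observed, real valued It\^o process with c\`adl\`ag volatility, and suppose that the suprema of the process, its drift, its volatility and the reciprocal of its volatility have all moments. For bounded regression surfaces with H\"older smoothness $\beta$ in the value of the predictor and $\beta/2$ in its time, the minimax prediction rate is $n^{-(2\beta+2)/(2\beta+5)}$ under every single such law. One estimator, built from the collision local times of the curves, attains it without knowing the law, and adapts to $\beta$ in a bounded range. The case $\beta=0$ is included, so that bounded measurable surfaces are predicted at the rate $n^{-2/5}$. In this case no estimator that is continuous in the data is uniformly consistent over laws and surfaces. For a predictor with values in the plane no estimator at all is uniformly consistent, even over a class of martingales for which knowing the law would give a polynomial rate.
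\end{abstract}

\section{Introduction}
Regression is a basic task of functional data analysis, and it is hardest when the predictor is a curve. If the regression operator is only assumed to be smooth, optimal rates are typically slower than any power of the sample size \citep{meister}. Polynomial rates require structure, and additivity is among the most flexible structures in use. In an additive model the response depends on the predictor through the time integral of an unknown surface, evaluated along the curve.

For scalar responses this model is due to \citet{muller} and \citet{mclean}. Its minimax theory was developed by \citet{wang}, following the treatment of the linear model in \citet{cai}. For functional responses the model appears in \citet{scheipl}, and the work closest to ours is that of \citet{rst}. They place the surface in a reproducing kernel Hilbert space (RKHS), bound the prediction error by $n^{-2r/(2r+1)}$, and apply their method to cumulative intraday returns. In both \citet{wang} and \citet{rst}, the number $r$ is defined by assuming that an operator built from the kernel and the law of the predictor has eigenvalues of order $k^{-2r}$. Both papers also use a fourth moment condition. General kernel theory can dispense with that condition for trace class operators \citep{cdv}, but it too takes the eigenvalue decay as given.

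This leaves open how well one can predict from curves such as intraday returns. They are usually modeled as It\^o processes with stochastic volatility. Their law is unknown, and it is in general neither Gaussian nor Markov. Rates for regression on such paths have been obtained under more structure, by \citet{bertin} for Brownian motion and by \citet{horvath} for smooth functionals of diffusions. For general nonlinear function-on-function regression with Gaussian predictors, \citet{hsing} prove consistency without a rate. We know of no result that determines the rate for the additive model over the class of It\^o processes.

We show that, under moment and nondegeneracy conditions, the rate does not depend on the law. For surfaces of smoothness $\beta$ in the parabolic scale it is always $n^{-2r/(2r+1)}$ with $r=(\beta+1)/3$. The lower bound holds for each law separately, even if it is known, and the upper bound is attained without knowing it. The formula remains true at $\beta=0$, where $r=1/3$ lies outside the range $r>1/2$ of \citet{rst}. Thus the surface needs no smoothness at all. With a uniformly distributed scalar covariate, by contrast, bounded regression functions admit no rate \citep[Chapter 3]{gyorfi}. We also show that the result for $\beta=0$ is out of reach of estimators that are continuous in the data, and that it is false for a predictor with values in the plane.

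Section \ref{s:model} describes the model and Section \ref{s:comp} the estimator. The results are in Section \ref{s:theory}, and Section \ref{s:conc} lists some open questions. The paper is theoretical, and the proofs are in the appendix.

\section{Model and Background}\label{s:model}
The data are independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair of fully observed curves on $[0,1]$ that satisfy
\begin{equation}\label{e:model}
Y=f(X)+\vep,\qquad f(X)(t)=\int_0^1 g(t,s,X(s))\,ds .
\end{equation}
We write $P$ for the law of $X$ on $C[0,1]$, $\|\cdot\|$ for the norm of $L^2[0,1]$, and $L^2$ for $L^2([0,1]\times\mbR)$. An estimator $\tilde f$ is a measurable rule that turns the sample and a new curve into a predicted response. Its excess risk is
\[
\Re_n(\tilde f)=\E^*\|\tilde f(X_{n+1})-f(X_{n+1})\|^2,
\]
where $\E^*$ averages over an independent curve $X_{n+1}$. This is the quantity bounded in the appendix of \citet{rst}.

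Let $\mcG_0(B)$ be the set of Borel functions with $|g|\le B$. For $\beta>0$, let $\mcG_\beta(B)$ consist of those $g\in\mcG_0(B)$ for which every section $x\mapsto g(t,s,x)$ has $C^\beta$ norm at most $B$, and every section $s\mapsto g(t,s,x)$ has $C^{\beta/2}$ norm at most $B$. The ratio of the two exponents reflects Brownian scaling. No regularity in $t$ is imposed. The class $\mcG_0(B)$ is closed under multiplication by indicators. It therefore contains the bounded models in which the integral in \eqref{e:model} runs over $[0,t]$, or over an unknown window that depends measurably on $t$.

The existing theorems for \eqref{e:model} do not apply to It\^o processes when the kernel is rich. They assume that
\[
\E\Big(\int_0^1\varphi(s,X(s))\,ds\Big)^4\le c\,\Big[\E\Big(\int_0^1\varphi(s,X(s))\,ds\Big)^2\Big]^2
\]
for all surfaces $\varphi$ arising from the RKHS. Suppose that these are uniformly dense in $C_0([0,1]\times\mbR)$, as they are for the Gaussian and exponential kernels, and that $X$ is continuous. Letting $\varphi$ concentrate at one time $s$ gives $\mbP(X(s)\in O)\le c\,\mbP(X(s)\in O)^2$ for all bounded open intervals $O$. Hence $X(s)$ takes at most $c$ values. For the processes considered here, $X(s)$ has a density for almost every $s$, by Lemma \ref{l:main} below.

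\section{Computation}\label{s:comp}
Fix $\nu\ge1$ and put $w(x)=(1+|x|)^\nu$ and $k_h(z)=h^{-1}(1-|z|/h)_+$. For two curves define
\begin{equation}\label{e:K}
\begin{split}
K_h(x,x')&=\int_0^1 w(x(s))\,w(x'(s))\,k_h(x(s)-x'(s))\,ds,\\
K(x,x')&=\lim_{h\to0}K_h(x,x'),
\end{split}
\end{equation}
with $K=0$ where there is no finite limit. Thus $K$ is a weighted \textit{collision local time}, which measures how much the two curves meet. Formally, it is the Gram kernel of the RKHS method after the kernel in $(s,x)$ has been shrunk to a point mass. Since $K_h(x,x)\to\infty$, ordinary ridge regression breaks down in this limit. We avoid the diagonal by comparing each curve with a separate group of reference curves, as in learning with similarity functions \citep{balcan}.

Let $m=\lfloor n/2\rfloor$, $\mcI=\{m+1,\dots,n+1\}$ and $N=|\mcI|$, and form the $N\times m$ matrix
\[
\bK=(Nm)^{-1/2}\big(K(X_i,X_j)\big)_{i\in\mcI,\ 1\le j\le m}.
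\]
Choose an integer $J\ge1$ and a linear space $V$ of bounded Borel functions of $(s,x)$ with $\dim V\le J$. The choice $V=\{0\}$ is allowed. Let $\Pi$ be the orthogonal projection of $\mbR^{\mcI}$ onto the span of
\begin{enumerate}[(a)]
\item the left singular vectors of $\bK$ whose singular values exceed $\lambda=J^{-2/3}$, and
\item the vectors $\big(\int_0^1\psi(s,X_i(s))\,ds\big)_{i\in\mcI}$ with $\psi\in V$.
\end{enumerate}
The prediction at the new curve is
\begin{equation}\label{e:est}
\hat f_{J,V}(X_{n+1})=\sum_{i=m+1}^n\Pi_{n+1,i}\,Y_i .
\end{equation}
This is least squares with the new curve included in the design and its response set to zero, a device from online regression \citep{vovk,forster}.

\subsection{Choice of the Tuning Parameters}\label{s:tune}
For bounded measurable surfaces one can take $V=\{0\}$ and $J=\lfloor n^{3/5}\rfloor$. To adapt to any smoothness up to a given $\beta_0\ge0$, take $\nu=\beta_0+1$ and use the following spaces.

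For integers $0\le k<L$, put $L_k=\lceil L/(k+1)\rceil$ and cut the region $\{k\le|x|<k+1\}$ into rectangles with sides $L_k^{-2}$ in $s$ and $L_k^{-1}$ in $x$. Consider the functions that vanish for $|x|\ge L$ and are, on each rectangle, polynomials of degree at most $\lceil\beta_0\rceil$ in each variable. They form a space of dimension of order $L^3$. Let $V_J$ be this space for the largest $L$ that gives dimension at most $J$, or $\{0\}$ if there is no such $L$.

Compute $\hat f_{J,V_J}$ from the first $n'=\lfloor n/2\rfloor$ pairs, for all $J\in\{1,2,4,\dots\}$ with $J\le (n')^{3/5}$. Project each prediction onto the ball of radius $B$ in $L^2[0,1]$. We denote by $\hat f$ the candidate with the smallest squared prediction error on the remaining pairs. It depends only on the data, $B$ and $\beta_0$.

\section{Asymptotic Theory}\label{s:theory}
\begin{asu}\label{a:main}
Fix $\sigma>0$ and finite constants $M_1,M_2,\dots$.
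\begin{enumerate}[(i)]
\item Model \eqref{e:model} holds with $\E(\vep\mid X)=0$ and $\E(\|\vep\|^2\mid X)\le\sigma^2$.
\item On some filtered probability space, with an $(\mcF_s)$-Brownian motion $W$,
\[
X(s)=X(0)+\int_0^s b(u)\,du+\int_0^s v(u)\,dW(u),
\]
where $X(0)$ is $\mcF_0$-measurable, $b$ is progressively measurable, and $v$ is positive, adapted and c\`adl\`ag.
\item There is a random variable $\Theta$, with $\E\Theta^p\le M_p$ for all integers $p\geq 1$, that bounds $|X(s)|$, $|b(s)|$, $v(s)$ and $1/v(s)$ for all $s\in[0,1]$.
\end{enumerate}
\end{asu}

Let $\mcP$ be the set of laws that satisfy (ii) and (iii). Suprema over $\vep$ run over the error distributions allowed by (i). The following is our main result.

\begin{theorem}\label{t:main}
Let Assumption \ref{a:main} hold, and let $B>0$ and $0\le\beta\le\beta_0$. There are constants $0<c<C<\infty$, depending only on $(M_p)$, $B$, $\sigma$, $\beta$ and $\beta_0$, such that for every $P\in\mcP$ and $n\ge4$,
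\[
c\,n^{-\frac{2\beta+2}{2\beta+5}}
\le\inf_{\tilde f}\sup_{g\in\mcG_\beta(B),\,\vep}\E\Re_n(\tilde f)
\le\sup_{g\in\mcG_\beta(B),\,\vep}\E\Re_n(\hat f)
\le C\,n^{-\frac{2\beta+2}{2\beta+5}}.
\]
The infimum is over all estimators, including those that depend on $P$ and $\beta$.
\end{theorem}

We first comment on the assumptions. Part (i) allows any dependence of the error across $t$. Parts (ii) and (iii) cover Brownian motion, the Ornstein--Uhlenbeck process and geometric Brownian motion. They also cover martingales started at zero whose log-volatility is a continuous Gaussian process, however rough and however correlated with $W$. The coefficients may depend on the whole past and on unobserved variables. The c\`adl\`ag property is used only to show that the limit \eqref{e:K} exists, and no modulus of continuity enters the constants. No density bound is assumed, and at a given time $X(s)$ may even have a singular law \citep{fabes}. Some nondegeneracy is needed, since for constant curves \eqref{e:model} is an ordinary regression on one variable.

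The exponent in Theorem \ref{t:main} is the classical one for smoothness $\beta+1$ in dimension three, which is the parabolic dimension of the $(s,x)$ plane. In this sense the oscillation of the predictor supplies one derivative. To make this precise, define
\[
T:L^2\to L^2(P),\qquad (T\varphi)(X)=\int_0^1w(X(s))\,\varphi(s,X(s))\,ds ,
\]
and let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $T^*T$. If $\psi_1,\psi_2,\dots$ is a basis of $V$, put
\[
d(g,V)^2=\inf_{c_l\in L^2[0,1]}\iiint\Big(g(t,s,x)-\sum_lc_l(t)\psi_l(s,x)\Big)^2\frac{dt\,ds\,dx}{w(x)^2}.
\]

\begin{theorem}\label{t:oracle}
Under Assumption \ref{a:main} the following hold, with positive constants that depend only on $(M_p)$ and $\nu$.
\begin{enumerate}[(i)]
\item The operator $T$ is compact and $c\,k^{-2/3}\le\rho_k\le C\,k^{-2/3}$ for all $k$.
\item If $n\ge2$, $1\le J\le n^{3/5}$, $\dim V\le J$ and $g\in\mcG_0(B)$, then
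\[
\E\Re_n(\hat f_{J,V})\le C\Big[J^{-2/3}\,d(g,V)^2+(B^2+\sigma^2)\frac Jn\Big].
\]
\end{enumerate}
\end{theorem}

Part (ii) applies to any basis. If spaces of dimension $J$ approximate $g$ with $d(g,V)=O(J^{-\alpha})$, it gives the rate $n^{-2r/(2r+1)}$ with $r=\alpha+1/3$. The rate $n^{-2/5}$ also extends to unbounded surfaces with $g/w$ square integrable, which for large $\nu$ include any given polynomial; see Remark \ref{r:unb}.

Our last result shows why an estimator as singular as \eqref{e:est} is needed, and that the theorem is special to real valued curves. Fix $a>1$. Let $\mcQ_q$ be the set of laws of $X(s)=\int_0^sv\,dW$, where $W$ is a $q$-dimensional Brownian motion and $v$ is an adapted c\`adl\`ag scalar process with values in $[1,a]$. The last argument of $g$ now ranges over $\mbR^q$. Note that $\mcQ_1\subset\mcP$ for suitable $(M_p)$. Call an estimator \textit{continuous} if the prediction is a continuous function of the sample and the new curve, with the uniform norm on the $X_i$ and the norm $\|\cdot\|$ on responses. Penalized least squares with a fixed bounded continuous kernel and a fixed positive multiple of the squared RKHS norm as penalty is an example.

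\begin{theorem}\label{t:limits}
There are positive constants $c,C$, depending only on $a$, such that the following hold in model \eqref{e:model} for every $n$.
\begin{enumerate}[(i)]
\item If $\vep=0$, every continuous estimator satisfies
\[\sup_{P\in\mcQ_1}\sup_{g\in\mcG_0(B)}\E\Re_n\ge cB^2.\]
\item If $\vep=0$, every estimator satisfies
\[\sup_{P\in\mcQ_2}\sup_{g\in\mcG_0(B)}\E\Re_n\ge cB^2.\]
\item For each $P\in\mcQ_2$ there is an estimator, depending on $P$, with
\[\sup_{g\in\mcG_0(B),\,\vep}\E\Re_n\le C(B^2+\sigma^2)\,n^{-1/6}.\]
\end{enumerate}
\end{theorem}

For bounded measurable surfaces, then, not knowing the law costs a constant factor on the line and destroys uniform consistency in the plane. This is so however close $a$ is to one. The reason is that independent paths meet on the line, while in the plane they do not.

The central step of the proofs is the upper bound on $\rho_k$. We cut time into blocks and split the integral over each block into its conditional mean given the past and a martingale difference. This splitting is familiar from the theory of regularization by noise \citep{davie,le}. We show that the first part is Hilbert--Schmidt and that the singular values of the second are fourth power summable. Both norms are controlled by collision local times, and hence by It\^o's formula. Optimizing the block length gives a weak type bound, in the manner of \citet{cwikel}. The same bound, combined with a trace estimate, yields the minimax lower bound for each law.

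\section{Conclusions and Future Work}\label{s:conc}
For nondegenerate It\^o processes satisfying Assumption \ref{a:main}, the prediction rate over the classes $\mcG_\beta(B)$ is the same as for Brownian motion, and it is polynomial even without smoothness. Several questions remain.

Our estimator uses fully observed curves. Theorem \ref{t:limits}(i) suggests that, at $\beta=0$, a theory for discretely observed curves will need quantitative conditions on the volatility. We have not treated jumps. We also make no claim that the rate is independent of the law for smoothness classes other than the parabolic ones. Finally, the exponent $1/6$ in Theorem \ref{t:limits}(iii) has not been optimized, and we leave open the rates for vector valued predictors when $\beta>0$.

\appendix
\section{Proof of Theorems \ref{t:main} and \ref{t:oracle}}
The letters $c,C$ denote positive constants that may change from line to line, with the dependence allowed in the statement being proved. An independent copy of $X$ is denoted by $X'$. Sections \ref{s:risk}--\ref{s:lower} use Lemma \ref{l:main}, which is proved in Section \ref{s:aux}. It says that $\rho_k\le Ck^{-2/3}$, that $K$ is the integral kernel of $TT^*$, and that $K(X,X')$ has bounded moments of every order.

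\subsection{Excess Risk}\label{s:risk}
Write $f_i=f(X_i)$ and $\bff=(f_i)_{i\in\mcI}$. Matrices act on such vectors separately for each $t$, and $|\bff|^2=\sum_i\|f_i\|^2$. A permutation of the observations indexed by $\mcI$ permutes the rows and columns of $\Pi$ in the same way. By exchangeability,
\[
\E\Re_n(\hat f_{J,V})=\frac1N\sum_{i\in\mcI}\E\Big\|\sum_{l\ne i}\Pi_{il}Y_l-f_i\Big\|^2 .
\]
The function inside the norm is
\[
-((I-\Pi)\bff)_i-\Pi_{ii}f_i+\sum_{l\ne i}\Pi_{il}\vep_l.
\]
Given the curves, the errors are independent and centered. Since $\|f_i\|\le B$ and $\sum_{i,l}\Pi_{il}^2=\rank\Pi$, we obtain
\begin{equation}\label{e:loo}
\E\Re_n(\hat f_{J,V})\le\frac2N\E|(I-\Pi)\bff|^2+\frac{2B^2+\sigma^2}{N}\E\rank\Pi .
\end{equation}

\subsection{Controlling Bias}\label{s:bias}
Let $g^\perp=g-\sum_lc_l\psi_l$ attain $d=d(g,V)$, and define $f^\perp$ from $g^\perp$ as in \eqref{e:model}. By (b) in the definition of $\Pi$ we have $(I-\Pi)\bff=(I-\Pi)\bff^\perp$.

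Let $S=\{x:\E K(x,X)^2\le n^{1/5}\}$. By the inequalities of Markov and Jensen, $P(S^c)\le n^{-2}\E K(X,X')^{20}$. Hence the event $\Omega$ that all $n+1$ curves lie in $S$ has $\mbP(\Omega^c)\le C/n$. On $\Omega^c$ we use $|(I-\Pi)\bff|^2\le NB^2$.

Put $T_S=1_ST$. The operator $K_S=T_ST_S^*$ has kernel $1_S(x)K(x,x')1_S(x')$. For each $t$ define
\[
\phi(\cdot)(t)=(K_S+\lambda I)^{-1}T_S\big(g^\perp(t,\cdot,\cdot)/w\big).
\]
Since $\rho/(\rho+\lambda)^2\le1/(4\lambda)$ for $\rho\ge0$, we have
\[
\E\|\phi(X)\|^2\le\frac{d^2}{4\lambda},\qquad 1_Sf^\perp=\lambda\phi+K_S\phi .
\]
Let $z_i=m^{-1}\sum_{j\le m}K_S(X_i,X_j)\phi(X_j)$ for $i\in\mcI$. Given $X_i$, this is an average of independent terms with mean $(K_S\phi)(X_i)$. Therefore
\[
\E\|z_i-(K_S\phi)(X_i)\|^2\le\frac1m\E\big[K_S(X,X')^2\|\phi(X')\|^2\big]\le\frac{n^{1/5}}m\E\|\phi(X)\|^2 .
\]
On $\Omega$ we have ${\bf z}=(N/m)^{1/2}\bK\,(\phi(X_j))_{j\le m}$. By (a), the operator norm of $(I-\Pi)\bK$ is at most $\lambda$, so on $\Omega$
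\[
\frac1N|(I-\Pi){\bf z}|^2\le\frac{\lambda^2}m\sum_{j\le m}\|\phi(X_j)\|^2 .
\]
On $\Omega$ write $f_i^\perp=\lambda\phi(X_i)+[(K_S\phi)(X_i)-z_i]+z_i$. The preceding bounds give
\begin{equation}\label{e:bias}
\frac1N\E|(I-\Pi)\bff|^2\le3\Big(2\lambda^2+\frac{n^{1/5}}m\Big)\frac{d^2}{4\lambda}+\frac{CB^2}n\le C\lambda d^2+\frac{CB^2}n ,
\end{equation}
because $J\le n^{3/5}$ implies $\lambda^2\ge n^{-4/5}$.

\subsection{Controlling Variability}
Write $K=K^{(J)}+R$, where $K^{(J)}$ consists of the first $J$ terms in the spectral decomposition of $TT^*$. The matrix formed from $K^{(J)}$ has rank at most $J$. The matrix formed from $R$, scaled like $\bK$, has expected squared Frobenius norm $\sum_{k>J}\rho_k^2\le CJ^{-1/3}$. The expected number of singular values of $\bK$ above $\lambda$ is therefore at most $J+C\lambda^{-2}J^{-1/3}\le CJ$. Thus $\E\rank\Pi\le CJ$. Together with \eqref{e:loo} and \eqref{e:bias}, this proves Theorem \ref{t:oracle}(ii).

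\begin{remark}\label{r:unb}
Take $V=\{0\}$ and $J=\lfloor n^{3/5}\rfloor$, and assume only that $\iiint(g/w)^2\le B^2$. Minkowski's inequality and Lemma \ref{l:main} give $\E\|f(X)\|^4\le CB^4$. Boundedness of $g$ was used in two places. The contribution of $\Omega^c$ is now at most $CB^2n^{-1/2}$, by the Cauchy--Schwarz inequality. For the term $\Pi_{ii}f_i$, the inequality $\Pi_{ii}\le\lambda^{-2}(\bK\bK^\top)_{ii}$ and the eighth moment of $K$ give $\E\Pi_{ii}^2\|f_i\|^2\le CB^2(N\lambda^2)^{-2}$. Hence $\E\Re_n\le C(B^2+\sigma^2)n^{-2/5}$ in this case too.
\end{remark}

\subsection{The Upper Bound in Theorem \ref{t:main}}
Let $g\in\mcG_\beta(B)$. If $\beta=0$, then $d(g,V_J)^2\le2B^2$. If $\beta>0$, apply tensor product Lagrange interpolation $Q_sQ_x$ on each rectangle of Section \ref{s:tune}. Since $I-Q_sQ_x=(I-Q_s)+Q_s(I-Q_x)$, the uniform error on the $k$th region is at most $CL_k^{-\beta}$. As $\nu\ge\beta+1$,
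\[
d(g,V_J)^2\le CL^{-2\beta}\sum_{k<L}(k+1)^{2\beta-2\nu}+CL^{1-2\nu}\le CJ^{-2\beta/3}.
\]
The final bound is trivial for the boundedly many $J$ with $V_J=\{0\}$. By Theorem \ref{t:oracle}(ii), a candidate with $J\asymp n^{3/(2\beta+5)}$ has expected risk at most $Cn^{-(2\beta+2)/(2\beta+5)}$. Projection onto the ball does not increase the risk.

It remains to account for the selection. Condition on the first $n'$ pairs. Let $R_J$ be the excess risk of the projected candidate $\bar f_J$, and let $\hat R_J$ be the average of $\|Y-\bar f_J(X)\|^2-\|Y-f(X)\|^2$ over the remaining pairs. The selected index $\hat J$ minimizes $\hat R_J$. The variable $\hat R_J$ has mean $R_J$ and variance at most $8(B^2+\sigma^2)R_J/n$. Put $Z=\sum_J(\hat R_J-R_J)^2/R_J$, with $0/0=0$. Then $\E Z\le C(\log n)/n$, and $|\hat R_J-R_J|\le(R_J+Z)/2$ for every $J$. Hence $R_{\hat J}\le3R_J+2Z$ for every $J$, which proves the upper bound.

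\subsection{The Lower Bounds}\label{s:lower}
Fix $P\in\mcP$. Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$. For an integer $L\ge2$ put $\delta=1/L$ and
\[
\psi_{jk}(s,x)=\chi(s/\delta^2-j)\,\chi(x/\delta-k),\qquad1\le j<L^2,\quad|k|\le4M_1L+1 .
\]
There are at most $C\delta^{-3}$ of these functions. Let $g_\theta=\sum\theta_{jk}\psi_{jk}$ and $\mu_{jk}=\int_0^1\psi_{jk}(s,X(s))\,ds$. Let $\Gamma$ be the Gram matrix of the $\mu_{jk}$ in $L^2(P)$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. We have $\sum\theta_{jk}\mu_{jk}=T(g_\theta/w)$ and $\|g_\theta/w\|_{L^2}^2\le C\delta^3|\theta|^2$. Consequently
\begin{equation}\label{e:gamma}
\gamma_i\le C\delta^3\rho_i\le C\delta^3i^{-2/3}.
\end{equation}

Next we bound the trace from below. For fixed $j$, the number of $k$ with $\mu_{jk}\neq0$ is at most $N_j=3+O_j/\delta$, where $O_j$ is the oscillation of $X$ over an interval of length $2\delta^2$. Doob's inequality gives $\E N_j\le C$. With probability at least $1/2$, both $\Theta\le4M_1$ and $N_j\le4\E N_j$. On this event $\sum_k\mu_{jk}=\delta^2$, and so $\sum_k\mu_{jk}^2\ge\delta^4/N_j\ge c\delta^4$. Summing over $j$ gives $\tr\Gamma\ge c\delta^2$.

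Let $i_0=\lfloor c_1\delta^{-3}\rfloor$. By \eqref{e:gamma}, the first $i_0$ eigenvalues sum to at most $Cc_1^{1/3}\delta^2$. If the constant $c_1>0$ is small enough, it follows that
\begin{equation}\label{e:bulk}
\sum_{i>i_0}\gamma_i\ge c\delta^2,\qquad\max_{i>i_0}\gamma_i\le C\delta^5 .
\end{equation}
The sum has at most $C\delta^{-3}$ terms, each at most $C\delta^3\rho_{i_0+1}$. Thus $\rho_{i_0+1}\ge c\delta^2$. Taking the smallest $L\geq 2$ with $i_0\ge k$ gives $\rho_k\ge ck^{-2/3}$. With Lemma \ref{l:main}, this proves Theorem \ref{t:oracle}(i).

For the minimax bound, regard $g_\theta$ as constant in $t$. It lies in $\mcG_\beta(B)$ whenever all $|\theta_{jk}|\le\theta_0=c\delta^\beta$, with $c$ small. Let $\vep$ be constant in $t$, with an independent $N(0,\sigma^2)$ value. This is a linear model in $\theta$ with Fisher information $n\Gamma/\sigma^2$. Averaging an estimator over $t$ and projecting it in $L^2(P)$ onto the span of the $\mu_{jk}$ does not increase its risk. So we may assume that $\Re_n=(\hat\theta-\theta)^\top\Gamma(\hat\theta-\theta)$ for some statistic $\hat\theta$.

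Give the $\theta_{jk}$ independent priors with density $\theta_0^{-1}\cos^2(\pi y/(2\theta_0))$ on $[-\theta_0,\theta_0]$, whose information is $\pi^2/\theta_0^2$. Let $e_i$ be orthonormal eigenvectors of $\Gamma$. The van Trees inequality \citep{gill}, in the direction $e_i$, states that
\[
\E\langle e_i,\hat\theta-\theta\rangle^2\ge\big(n\gamma_i/\sigma^2+\pi^2/\theta_0^2\big)^{-1}.
\]
By \eqref{e:bulk}, the Bayes risk is at least
\[
\sum_{i>i_0}\frac{\gamma_i}{n\gamma_i/\sigma^2+\pi^2/\theta_0^2}\ge\frac{c\delta^2}{n\delta^5+\delta^{-2\beta}} .
\]
The choice $L=\lceil n^{1/(2\beta+5)}\rceil$ completes the proof of Theorem \ref{t:main}.

\subsection{Auxiliary Lemmas}\label{s:aux}
For a compact operator $U$, let $\mcN(\tau,U)$ be the number of its singular values that exceed $\tau$. This is also the least rank of an operator within distance $\tau$ of $U$. Hence, for norm convergent sums,
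\begin{equation}\label{e:count}
\mcN\Big(\sum_j\tau_j,\sum_jU_j\Big)\le\sum_j\mcN(\tau_j,U_j).
\end{equation}

In the first two lemmas $X$ satisfies Assumption \ref{a:main}(ii), with $X(0)$ arbitrary and with $|b|$, $v$ and $1/v$ bounded by a constant $a\ge1$. For an interval $H\subset[0,1]$ put
\[
\Lambda_H^h=\int_Hk_h(X(s)-X'(s))\,ds,\qquad U_H\varphi=\int_H\varphi(s,X(s))\,ds,
\]
and let $U=U_{[0,1]}$. Part (ii) of the first lemma is the one dimensional case of an inequality of \citet[Chapter 2]{krylov}. We include a short proof, since we need the dependence on $a$.

\begin{lemma}\label{l:collide}
Let $H$ have left endpoint $u$ and length $\ell$, and put $\eta=3a^3\sqrt\ell$. For all $h>0$, integers $p\ge1$ and Borel $\varphi\in L^2$,
\begin{enumerate}[(i)]
\item $\E\Lambda_H^h\le\eta$ and $\E(\Lambda_H^h)^p\le p!\,\eta^{p-1}\E\Lambda_H^h$;
\item $\E(U_H|\varphi|\mid\mcF_u)\le\eta^{1/2}\|\varphi1_H\|_{L^2}$ and $\E|U_H\varphi|^p\le p!\,\eta^{p/2}\|\varphi\|_{L^2}^p$.
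\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:weak}
For every event $\Omega$, the operator $1_\Omega U:L^2\to L^2(\mbP)$ is compact, and
\[
\mcN(2\tau,1_\Omega U)\le23\,a^6\,\mbP(\Omega)^{1/2}\,\tau^{-3},\qquad0<\tau\le1 .
\]
\end{lemma}

\begin{lemma}\label{l:main}
Let $P\in\mcP$. Then $\E|T\varphi|^4\le C\|\varphi\|_{L^2}^4$, the operator $T$ is compact, and $\rho_k\le Ck^{-2/3}$. The limit \eqref{e:K} exists almost surely at $(X,X')$, it satisfies $\E K(X,X')^p\le C_p$ for every $p$, and it is the integral kernel of $TT^*$. The constants depend only on $(M_p)$, $\nu$ and, for $C_p$, on $p$.
\end{lemma}

We use the following identity twice. Let $\kappa_h=h^{-1}1_{[-h/2,h/2]}$, so that $\kappa_h*\kappa_h=k_h$, and let $S_h$ be convolution with $\kappa_h$ in the variable $x$. It is a self-adjoint contraction of $L^2$ that tends strongly to $I$ as $h\to0$. We have $TS_h\varphi=\langle\varphi,\xi_X\rangle_{L^2}$ with $\xi_X(s,y)=w(X(s))\kappa_h(y-X(s))$, and $\langle\xi_X,\xi_{X'}\rangle_{L^2}=K_h(X,X')$. The same holds for $U_H$ without the weight. Once $T$ and $U_H$ are known to be bounded, this shows that
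\begin{equation}\label{e:kernel}
TS_h^2T^*\text{ has kernel }K_h,\qquad U_HS_h^2U_H^*\text{ has kernel }\Lambda_H^h .
\end{equation}

\subsection*{Proof of Lemma \ref{l:collide}}
On the product filtered space, $D=X-X'$ has drift bounded by $2a$, and $2a^{-2}\le d\langle D\rangle/ds\le2a^2$. Choose $F\in C^2$ with $F''=k_h$ and $|F'|\le1/2$. Write $\E_u$ for conditional expectation given the past of both processes at time $u$. By It\^o's formula,
\[
a^{-2}\E_u\Lambda_H^h\le\frac12\E_u\int_HF''(D)\,d\langle D\rangle\le\frac12\E_u|D(u+\ell)-D(u)|+a\ell\le3a\sqrt\ell .
\]
So $\E_u\Lambda_H^h\le\eta$, and the same bound holds for every subinterval of $H$, conditionally on the past at its left endpoint. Write $(\Lambda_H^h)^p$ as $p!$ times an integral over $s_1<\dots<s_p$, and condition successively at $s_{p-1},\dots,s_1$. This is Kac's moment argument, and it gives (i).

For (ii), take an event $A\in\mcF_u$ of positive probability. Under $\mbP(\cdot\mid A)$, the process $(X(s))_{s\ge u}$ is an It\^o process with the same bounds. Put $m_h(s,y)=\E[\kappa_h(y-X(s))\mid A]$. Part (i), applied to two independent copies under this measure, gives $\int_H\int m_h^2\,dy\,ds\le\eta$. For continuous $\varphi$ with compact support, it follows that
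\[
|\E(U_H\varphi\mid A)|=\lim_{h\to0}\Big|\int_H\int\varphi\,m_h\,dy\,ds\Big|\le\eta^{1/2}\|\varphi1_H\|_{L^2}.
\]
The measure $\varphi\mapsto\E(U_H\varphi\mid A)$ therefore has a density of $L^2$ norm at most $\eta^{1/2}$, and the inequality extends to Borel functions. As $A$ is arbitrary, the first claim of (ii) follows. Kac's argument gives the second.\qed

\subsection*{Proof of Lemma \ref{l:weak}}
Cut $[0,1]$ into $1/\ell$ intervals $H$ of length $\ell$, and let $\E_H$ be conditional expectation given the past at the left endpoint of $H$. Write
\[
U=U'+U'',\qquad U'=\sum_H\E_HU_H,\qquad U''=\sum_H(I-\E_H)U_H .
\]
By Lemma \ref{l:collide}(ii) and the Cauchy--Schwarz inequality, $|U'\varphi|^2\le(\eta/\ell)\|\varphi\|_{L^2}^2$ almost surely. Apply this to all finite rational combinations of an orthonormal basis $(\varphi_k)$. We get $\sum_k(U'\varphi_k)^2\le\eta/\ell$ almost surely, so the Hilbert--Schmidt norm satisfies
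\begin{equation}\label{e:two}
\|1_\Omega U'\|_{HS}^2\le3a^3\,\mbP(\Omega)\,\ell^{-1/2}.
\end{equation}

The summands of $U''$ act on the orthogonal subspaces $L^2(H\times\mbR)$. Their ranges are orthogonal as well, because they consist of martingale differences. Hence the singular values of $U''$ are those of the summands taken together, and those of $(I-\E_H)U_H$ are at most those of $U_H$. The Hilbert--Schmidt norm is lower semicontinuous under strong convergence. By \eqref{e:kernel} and Lemma \ref{l:collide}(i), the singular values $s_k(U'')$ thus satisfy
\begin{equation}\label{e:four}
\begin{split}
\sum_ks_k(U'')^4&\le\sum_H\|U_HU_H^*\|_{HS}^2\le\liminf_{h\to0}\sum_H\E(\Lambda_H^h)^2\\
&\le2\eta\sup_h\E\Lambda_{[0,1]}^h\le18a^6\ell^{1/2}.
\end{split}
\end{equation}
So $U$ is compact. Multiplication by $1_\Omega$ does not increase singular values, and \eqref{e:count}, \eqref{e:two} and \eqref{e:four} give
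\[
\mcN(2\tau,1_\Omega U)\le3a^3\,\mbP(\Omega)\,\ell^{-1/2}\tau^{-2}+18a^6\ell^{1/2}\tau^{-4}.
\]
We may assume that $\mbP(\Omega)>0$. The choice $1/\ell=\lceil(\mbP(\Omega)\tau^2)^{-1}\rceil$ proves the lemma.\qed

\subsection*{Proof of Lemma \ref{l:main}}
Note that $\Theta\ge1$. For $j\ge1$, let $\Omega_j=\{2^{j-1}\le\Theta<2^j\}$. Let $X^{(j)}$ be the process obtained by truncating $b$ to $[-2^j,2^j]$ and $v$ to $[2^{-j},2^j]$, and let $U^{(j)}$ be its operator $U$. On $\{\Theta<2^j\}$ we have $X^{(j)}=X$ almost surely. Hence
\[
1_{\Omega_j}T\varphi=1_{\Omega_j}U^{(j)}\big(\varphi\,w\,1_{\{|x|\le2^j\}}\big).
\]
The probabilities $\mbP(\Omega_j)$ decay faster than any power of $2^{-j}$, uniformly over $\mcP$. By H\"older's inequality and Lemma \ref{l:collide}(ii) with $p=8$, the norm of $1_{\Omega_j}T$ from $L^2$ to $L^4(\mbP)$ is at most $C2^{3j/2}w(2^j)\mbP(\Omega_j)^{1/8}$. These bounds are summable. This proves the fourth moment bound, and shows that $T=\sum_j1_{\Omega_j}T$ converges in norm and is compact. For $\tau\le1$, \eqref{e:count} and Lemma \ref{l:weak} give
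\[
\mcN(2\tau,T)\le\sum_j\mcN\Big(\frac{2\tau}{2^jw(2^j)},1_{\Omega_j}U^{(j)}\Big)\le\frac{23}{\tau^3}\sum_j2^{9j}w(2^j)^3\,\mbP(\Omega_j)^{1/2}\le\frac C{\tau^3}.
\]
As $\rho_k=s_k(T)^2$ and $\rho_1\le C$, we conclude that $\rho_k\le Ck^{-2/3}$.

Let $L_s^y$ be the semimartingale local time of $D=X-X'$ at level $y$. The drift of $D$ is absolutely continuous with respect to $\langle D\rangle$, so $L$ has a version that is jointly continuous in $(s,y)$ \citep[Theorem VI.1.7]{ry}. The occupation times formula \citep[Section VI.1]{ry} gives
\[
K_h(X,X')=\int k_h(y)\int_0^1\frac{w(X(s))\,w(X'(s))}{v(s)^2+v'(s)^2}\,dL_s^y\,dy ,
\]
where $v'$ is the volatility of $X'$. As $y\to0$, the measures $dL^y$ converge weakly to $dL^0$, which has no atoms. The inner integrand is bounded and has countably many discontinuities. So the inner integral is continuous at $y=0$, and $K_h(X,X')$ converges almost surely to a finite limit.

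On the event $\{2^{j-1}\le\max(\Theta,\Theta')<2^j\}$, the variable $K_h(X,X')$ is at most $w(2^j)^2$ times the variable $\Lambda^h_{[0,1]}$ of the truncated processes. The Cauchy--Schwarz inequality and Lemma \ref{l:collide}(i) yield
\[
\sup_h\E K_h(X,X')^p\le C_p\sum_jw(2^j)^{2p}\,2^{3jp}\,\mbP(\Theta\ge2^{j-1})^{1/2}\le C_p .
\]
Thus $K_h\to K$ in every $L^p(P\otimes P)$, and $K$ obeys the same moment bounds. Letting $h\to0$ in \eqref{e:kernel} shows that $K$ is the kernel of $TT^*$.\qed

\section{Proof of Theorem \ref{t:limits}}
\subsection{A Hidden Sign}
Let $q\in\{1,2\}$ and $\delta=1/L$ with $L$ even. We keep $n$ fixed and let $\delta\to0$. Cut $[1/2,1)$ into periods $H_k=[k\delta^2,(k+1)\delta^2)$. Let $[x]\in\mathbb Z^q$ be the coordinatewise integer part of $x/\delta$, which we call the cell of $x$. Given an array of signs $e(k,z)$, $z\in\mathbb Z^q$, put
\[
g_e(t,s,x)=B\,e(k,[x])\quad\text{for }s\in H_k,
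\]
and $g_e=0$ at other times.

The law $P_e\in\mcQ_q$ is defined as follows. Draw a fair sign $\omega$, independent of $W$, and let $v=1$ on $[0,1/2)$. At the start of $H_k$ compute
\[
\zeta_k=\omega\,e(k,[X(k\delta^2)]).
\]
On $H_k$ set $v=1$ if $\zeta_k=1$, and $v=a$ if $\zeta_k=-1$. Now let the entries of $e$ be independent fair signs. It suffices to bound from below the risk under $(P_e,g_e)$, averaged over $e$. The array is common to all curves, while each curve has its own $\omega$ and $W$. Symbols without a subscript $i$ refer to the new curve, and we treat $f(X)$, which is constant in $t$, as a scalar.

We first show that $f(X)$ is correlated with $\omega$. Let $s=(k+\theta)\delta^2\in H_k$, and condition on $\omega$ and $X(k\delta^2)=x$. The row $e(k,\cdot)$ is independent of these. During $H_k$ the path depends on this row only through $e(k,[x])$, so the other cells contribute zero to the mean of $\omega\,e(k,[X(s)])$. Let $Q=[0,1)^q+[x]-x/\delta$, and let $\xi$ be a standard normal vector. The conditional mean equals
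\[
\tfrac12\mbP(\sqrt\theta\,\xi\in Q)-\tfrac12\mbP(a\sqrt\theta\,\xi\in Q)=\tfrac12\mbP(\sqrt\theta\,\xi\in Q\setminus a^{-1}Q),
\]
because $Q$ is convex and contains the origin. The set $Q\setminus a^{-1}Q$ lies in $[-1,1]^q$ and has volume $1-a^{-q}$. So this mean is nonnegative, and it is bounded below by a positive constant for $\theta\ge1/2$. Integrating over $s$,
\begin{equation}\label{e:signal}
\E[\omega f(X)]\ge c_0B,
\end{equation}
where $c_0>0$ depends only on $a$.

\subsection{Proof of Parts (i) and (ii)}
Let $Z_k$ be the finite set of cells visited during $H_k$ by $X_1,\dots,X_n$. Let $\mathcal D$ be the $\sigma$-field generated by $(\omega_i,W_i)_{i\le n}$, the sets $Z_k$, and the signs $e(k,z)$ with $z\in Z_k$. The sample is $\mathcal D$-measurable. Changing the other signs changes none of these variables, so given $\mathcal D$ the other signs are still independent and fair.

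Obtain $\tilde e$ from $e$ by replacing the signs $e(k,z)$, $z\in Z_k$, with fresh ones. Put $\tilde\zeta_k=\omega\,\tilde e(k,[X(k\delta^2)])$. Let $\tilde X$ be the process driven by $W$ whose volatility is set by $\tilde\zeta_k$ in place of $\zeta_k$. Given $(\mathcal D,\omega,W)$, the entries of $\tilde e$ are independent and fair, and $X(k\delta^2)$ depends only on the rows of $\tilde e$ before the $k$th. Hence the $\tilde\zeta_k$ are independent fair signs, independent of $(\mathcal D,\omega,W)$. It follows that
\begin{equation}\label{e:indep}
\omega\text{ is independent of }(\mathcal D,\tilde X).
\end{equation}

Call $H_k$ \textit{shared} if $[X(k\delta^2)]\in Z_k$. The volatilities of $X$ and $\tilde X$ agree outside the shared periods. The oscillation of a curve over one period has sixth moment $O(\delta^6)$. So with probability $1-O(\delta)$, none of the $n+1$ curves oscillates by more than $\sqrt\delta$ over any period. In that case, for each shared period there is an $i\le n$ such that $|X-X_i|\le4\sqrt\delta$ throughout it.

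Suppose that $q=2$. The coordinates of $X-X_i$ are orthogonal martingales with the same quadratic variation. Hence $X-X_i$ is a time change of a planar Brownian motion $W^*$ started at zero \citep[Section V.2]{ry}. For $s\in[1/2,1]$ its clock lies in $[1,2a^2]$. Planar Brownian motion does not return to the origin, and therefore
\[
\mbP(X\ne\tilde X)\le n\,\mbP\Big(\min_{1\le u\le2a^2}|W^*(u)|\le4\sqrt\delta\Big)+O(\delta)\to0 .
\]

Suppose that $q=1$. By Lemma \ref{l:collide}(i) with $h=8\sqrt\delta$, the expected time during which $|X-X_i|\le4\sqrt\delta$ is $O(\sqrt\delta)$. The expected total length of the shared periods thus tends to zero. By Doob's inequality, $\E\sup_s|X(s)-\tilde X(s)|^2\to0$.

Given an estimator, let $F(x)$ be its prediction at $x$, averaged over $t$ and truncated to $[-B,B]$. These operations do not increase the risk. If $q=2$, then $\E|F(X)-F(\tilde X)|\to0$. The same holds if $q=1$ and the estimator is continuous. Indeed, the volatilities are bounded and the responses are constants in $[-B,B]$, so the joint laws of the sample, $X$ and $\tilde X$ are tight as $\delta\to0$, and a continuous map is uniformly continuous on compact sets. By \eqref{e:indep}, $\E[\omega F(\tilde X)]=0$. With \eqref{e:signal} we obtain
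\[
\big(\E\Re_n\big)^{1/2}\ge\E\big[\omega\,(f(X)-F(X))\big]\ge c_0B-o(1).
\]
This proves (i) and (ii).

\subsection{Proof of Part (iii)}
For $P\in\mcQ_2$, the inequality of \citet[Chapter 2]{krylov} states that
\[
\E\Big(\int_u^1|\varphi(s,X(s))|\,ds\,\Big|\,\mcF_u\Big)\le C\|\varphi\|_{L^3([0,1]\times\mbR^2)},
\]
with $C$ depending only on $a$. Define $U'$ and $U''$ with block length $\ell$, as in the proof of Lemma \ref{l:weak}. Orthogonality of martingale differences gives $\E(U''\varphi)^2\le B^2\ell$ whenever $|\varphi|\le B$.

Apply Krylov's inequality on each block to a countable dense set of test functions. It shows that $U'\varphi=\int G\varphi$ for a random probability density $G$ on $[0,1]\times\mbR^2$ with $\int G^{3/2}\le C/\ell$. Let
\[
\bar G=\min(G,\ell^{-3})\,1_{\{|x|\le\ell^{-1/2}\}}.
\]
The first truncation removes mass at most $\ell^{3/2}\int G^{3/2}\le C\ell^{1/2}$. The second removes mass at most one, with expectation at most $C\ell$ by Chebyshev's inequality. Put $\bar T\varphi=\E(\int\bar G\varphi\mid X)$. Since $f(X)$ is a function of $X$, for every $t$
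\[
\E\big(f(X)(t)-\bar Tg(t,\cdot,\cdot)\big)^2\le CB^2\ell .
\]

On the square integrable functions on $[0,1]\times\{|x|\le\ell^{-1/2}\}$, we have $\|\bar T\|_{HS}^2\le\ell^{-3}$. There $g(t,\cdot,\cdot)$ has squared norm at most $\pi B^2/\ell$. Let $\phi_1,\dots,\phi_J\in L^2(P)$ be the leading left singular functions of $\bar T$, which do not depend on $g$. For each $t$, the squared distance from $f(\cdot)(t)$ to their span is at most $CB^2(\ell+\ell^{-4}/J)$. The series estimator
\[
\tilde f(x)=\sum_{j\le J}\phi_j(x)\,\frac1n\sum_{i\le n}\phi_j(X_i)Y_i
\]
therefore satisfies $\E\Re_n\le CB^2(\ell+\ell^{-4}/J)+(B^2+\sigma^2)J/n$. Taking $1/\ell=\lceil n^{1/6}\rceil$ and $J=\ell^{-5}$ completes the proof.\qed

\end{document}
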